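\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{assumptions}{Assumptions}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\I}{I}
\newcommand{\s}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
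\newcommand{\bH}{\boldsymbol{h}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}

\title{Guaranteed capital growth\\in a market with endogenous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much wealth can an investor secure when prices depend on competitors who
may behave arbitrarily? We study this question in a discrete-time market with
exogenously priced assets, short-lived assets with endogenous prices, and
exogenous portfolio constraints. The benchmark is the wealth $W_t^*$ that the
market would have in an equilibrium of log-optimal agents. An agent who
replays the portfolios of that equilibrium, observing neither the endogenous
prices nor the competitors, keeps a non-vanishing fraction both of $W_t^*$
and of the actual market wealth. If the replay starts from the true total
wealth and the agent's initial share is $r\in(0,1)$, the geometric mean of
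the first fraction is at least the root $\kappa\in(r/e,r)$ of the equation
$\kappa e^{1-\kappa}=r$. In the two-agent game with simultaneous moves this
constant is exact: over all markets, the best long-run fraction that can be
guaranteed has infimum $\kappa$ and maximum $-\ln(1-r)$. It equals $r$ when
the total payoff of the endogenous assets is uniformly far from being
replicable by the exogenous ones.
\end{abstract}

\section{Introduction}

This paper is about the absolute wealth of an investor in a market where some
prices are formed by the investors themselves. With exogenous prices, the
log-optimal strategy of \citet{Kelly56} and \citet{Breiman61} serves two
purposes at once: it makes wealth grow as fast as possible, and it keeps the
investor from falling behind any rival. With endogenous prices these purposes
separate. Rivals who overpay for an asset lower the return of everyone who
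holds it, so an investor may keep a large share of a market whose total
wealth is being destroyed.

We work in the model of \citet{Zhitlukhin21}, with portfolio constraints that
do not depend on the agents' actions. It contains \emph{exogenous} assets,
whose returns are given, and short-lived \emph{endogenous} assets, whose
payoffs are given and whose prices clear the market. Zhitlukhin constructed a
\emph{survival} strategy in this model, that is, one whose share of market
wealth stays away from zero against any competitors. It observes the current
total wealth and selects the portfolio that a log-optimal representative
agent with this wealth would hold. That result concerns relative wealth only.
As \citet[Section~6]{DrokinZhitlukhin20} observed, optimizing relative wealth
can conflict with absolute growth. Indeed, the wealth of an agent using this
strategy may tend to zero even when cash is available. We therefore ask how
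much absolute wealth can be guaranteed against all competitors, and whether
survival has to be sacrificed to obtain it.

Our first result is that no sacrifice is needed. Consider an imaginary market
populated only by log-optimal agents, and let $W_t^*$ be its wealth and
$h_t^*$ its portfolio. An agent who uses $h^*$ in the real market, and never
corrects it for what actually happens there, survives and has wealth of the
exact order $W_t^*$. No strategy can guarantee a higher order. The strategy
$h^*$ is \emph{basic}: it depends only on the states of the world. In
particular, observing the total market wealth is not necessary for survival.

Our second result identifies the constant in this guarantee. Let the
imaginary market start from the true total wealth. An agent with initial
share $r$ would own $rW_t^*$ there. In the real market $h^*$ secures, in
geometric mean, the fraction $\kappa(r)$ of $W_t^*$, where
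\[
\kappa(r)e^{1-\kappa(r)}=r,\qquad 0<\kappa(r)<1 .
\]
Thus competitors cannot cost the agent more than a factor $e$. We show that,
when two agents move simultaneously, $\kappa(r)$ is the best constant valid
in all markets, even among strategies which use the whole history of the
game. We also find the largest fraction that can be guaranteed in any market,
which is $-\ln(1-r)$.

Our third result concerns markets in which the total payoff of the endogenous
assets is uniformly far from being replicable by the exogenous assets. There
the guaranteed fraction is exactly $r$. Moreover, a single agent using $h^*$,
however small, forces the ratio of the total wealth to $W_t^*$ to converge
to~1.

Let us describe the closest earlier work. The study of survival in models of
this kind goes back to \citet{BlumeEasley92}. \citet{Amir13} found a basic
survival strategy when all assets are endogenous. In that case the total
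wealth equals the total payoff, so absolute and relative guarantees coincide.
The results of \citet{Zhitlukhin20a} on the time needed to reach a wealth
level belong to the same setting. \citet{Belkov20} obtained a basic survival
strategy in the presence of a risk-free asset, for payoffs of a special form
which permits a reduction to that case. With general payoffs and a bank
account or other exogenous assets, the strategies of
\citet{DrokinZhitlukhin20} and \citet{Zhitlukhin20b,Zhitlukhin21} all use the
current total wealth. Later work treats survival with endogenous payoffs
\citep{Evstigneev23} and criteria for survival
\citep{TokaevaZhitlukhin,Shatilovich26}. We know of no earlier result on the
best absolute wealth that can be guaranteed when the total wealth depends on
the competitors. Guarantees of a similar spirit are known for repeated
auctions with artificial currency, where winnings are not reinvested
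\citep{Gorokh21,Lin25}.

Several ingredients of the proofs are borrowed. The existence of the
equilibrium is due to \citet{Zhitlukhin21}. The estimate of a log-return by
Jensen's inequality, followed by martingale convergence, is the method of
\citet{Amir13}. Deflation by the wealth of a growth optimal portfolio comes
from the theory of num\'eraire portfolios \citep{Long90,KaratzasKardaras07},
and the function $x-1-\ln x$ is Volterra's classical Lyapunov function. The
new steps are a supermartingale which charges the agent's losses to the
wealth that the market spends on overpricing, and the constructions which
show that the resulting bounds are sharp.

Section~\ref{sec-model} sets out the model. Section~\ref{sec-results} states
the three theorems, and Section~\ref{sec-proofs} proves them.

\section{The model}
\label{sec-model}

\subsection{Notation}
We write $\s xy$ for the scalar product, $|x|=\sum_n|x^n|$, and
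$\one=(1,\ldots,1)$. The letter $e$ is the base of the natural logarithm. Put
\[
\phi(x)=x-1-\ln x\ge0,\qquad x>0,
\]
and let $\kappa\colon[0,1]\to[0,1]$ be the inverse of the increasing function
$x\mapsto xe^{1-x}$ on $[0,1]$.

Random variables are defined on a complete filtered probability space
$(\Omega,\F,(\F_t)_{t\ge0},\P)$, and relations between them hold almost
surely. The symbols $\P_t$ and $\E_t$ stand for a regular conditional
probability given $\F_t$ and the corresponding expectation.

\subsection{Agents and assets}
There are $M$ agents, $N_1$ exogenous assets and $N_2$ endogenous assets. The
gross returns of the exogenous assets form an adapted sequence
$X_t\in(0,\infty)^{N_1}$. Each endogenous asset is issued in unit supply at
time $t$, pays $Y_{t+1}^n$ at time $t+1$, and expires. The sequence
$Y_t\in\R_+^{N_2}$ is adapted.

Agent $m$ starts with non-random wealth $v_0^m>0$. At time $t$ this agent
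divides the wealth $v_t^m$ between the exogenous and the endogenous assets in
proportions $h_t^m=(\alpha_t^m,\beta_t^m)$, taken from a set $C_t$ described
below. The prices and the new wealth are
\begin{equation}
p_t^n=\sum_{m=1}^M\beta_t^{m,n}v_t^m,\qquad
v_{t+1}^m=\biggl(\s{\alpha_t^m}{X_{t+1}}
+\sum_{n=1}^{N_2}\frac{\beta_t^{m,n}Y_{t+1}^n}{p_t^n}\biggr)v_t^m ,
\label{wealth}
\end{equation}
where terms with $p_t^n=0$ are omitted. We denote the total wealth by
$W_t=\sum_m v_t^m$ and the shares by $r_t^m=v_t^m/W_t$, with $0/0=0$.

A \emph{strategy} $\bH^m$ specifies $h_t^m\in C_t$ as a jointly measurable
function of $\omega$ (with respect to $\F_t$), the initial wealth vector, and
the actions of all agents before time $t$. So the agents move simultaneously.
A strategy is \emph{basic} if it depends only on $t$ and $\omega$. It is
\emph{survival} if $\inf_t r_t^m>0$ for all initial wealth vectors and all
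strategies of the other agents.

\subsection{Portfolio constraints}
The constraints are those of \citet{Zhitlukhin21}, except that here they may
depend only on $t$ and $\omega$. Namely,
\[
C_t=\{(\alpha,\beta)\in A_t\times B_t:\s\one\alpha+|\beta|=1\},
\]
where $A_t$ and $B_t$ are $\F_t$-measurable closed random sets, obtained by
intersecting convex cones with $\{\alpha\in\R^{N_1}:0\le\s\one\alpha\le1\}$
and $\{\beta\in\R_+^{N_2}:|\beta|\le1\}$, respectively. Let $\mathcal N_t$ be
the linear space of all $\alpha$ with $\s\one\alpha=0$ and
$\P_t(\s\alpha{X_{t+1}}=0)=1$.

\begin{assumptions}
Throughout the paper, for all $t\ge0$:
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,itemsep=0.2em,topsep=0.3em]
\item $\P_t(\s\alpha{X_{t+1}}\ge0)=1$ for every $\alpha\in A_t$;
\item $\P_t(\s\alpha{X_{t+1}}+\s\beta{Y_{t+1}}>0)=1$ for some
$(\alpha,\beta)\in C_t$;
\item the orthogonal projection of $A_t$ on $\mathcal N_t^\perp$ is a compact
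subset of $A_t$.
\end{enumerate}
\end{assumptions}

If every $\beta\in B_t$ has $\beta^n=0$, we set $Y_{t+1}^n=0$, which does not
affect anyone's wealth. In all our examples $C_t$ is the standard simplex,
which means that the only constraint is a ban on short sales. An exogenous
asset with return identically equal to 1 is called \emph{cash}.

\subsection{Equilibrium paths}
The following object describes a market in which everyone holds a portfolio
that is growth optimal at the prices it creates.

\begin{definition}
An \emph{equilibrium path} consists of adapted sequences
$h_t^*=(\alpha_t^*,\beta_t^*)\in C_t$ and $W_t^*>0$, with $W_0^*$ non-random,
such that $Y_{t+1}^n=0$ on $\{\beta_t^{*n}=0\}$,
\begin{equation}
W_{t+1}^*=\s{\alpha_t^*}{X_{t+1}}W_t^*+|Y_{t+1}|,
\label{path}
\end{equation}
and, for every $\F_t$-measurable $(\alpha,\beta)\in C_t$,
\begin{equation}
\E_t\frac{\s\alpha{X_{t+1}}W_t^*+\sum_n\beta^nY_{t+1}^n/\beta_t^{*n}}
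{W_{t+1}^*}\le1 .
\label{numeraire}
\end{equation}
Its prices are $p_t^*=\beta_t^*W_t^*$. Here and below, terms with
$\beta_t^{*n}=0$ are omitted.
\end{definition}

\begin{proposition}[\citealp{Zhitlukhin21}, Lemmas 1--3 and Theorem 2]
An equilibrium path exists for every $W_0^*>0$.
\end{proposition}

The path is the realization of the market with total initial wealth $W_0^*$
in which all agents use the strategy $\hat\bH$ of that paper. Subject to
integrability, $\alpha_t^*$ maximizes
$\E_t\ln(\s\alpha{X_{t+1}}W_t^*+|Y_{t+1}|)-\s\one\alpha$ over $A_t$. If the
endogenous assets are unconstrained, then
$\beta_t^{*n}=\E_t(Y_{t+1}^n/W_{t+1}^*)$.

We regard $h^*$ as a basic strategy in the real market. It applies the same
rule as $\hat\bH$, but to the wealth $W_t^*$ computed from \eqref{path},
whereas $\hat\bH$ applies it to the observed wealth $W_t$.

\section{Main results}
\label{sec-results}

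\subsection{A basic strategy with guaranteed growth}

\begin{theorem}
\label{th-growth}
Let $(h^*,W^*)$ be an equilibrium path with any $W_0^*>0$. Suppose that
agent~1 uses $h^*$ and the other agents use arbitrary strategies.

(a) We have $v_t^1>0$ for all $t$, and
\begin{equation}
L_t=\frac{W_t}{W_t^*}-1-\ln\frac{v_t^1}{W_t^*}
\label{L}
\end{equation}
is a non-negative supermartingale. Moreover,
\begin{equation}
0<\inf_{t\ge0}\frac{v_t^1}{W_t^*}\le\sup_{t\ge0}\frac{W_t}{W_t^*}<\infty ,
\label{order}
\end{equation}
so $h^*$ is survival, and
\begin{equation}
\E\sum_{t=0}^\infty\sum_{n=1}^{N_2}\frac{Y_{t+1}^n}{W_{t+1}^*}\,
\phi\biggl(\frac{p_t^n}{p_t^{*n}}\biggr)\le L_0 .
\label{prices}
\end{equation}

(b) If $W_0^*=W_0$ and $r_0^1=r$, then for all $t\ge0$
\[
\E\ln r_t^1\ge\ln r,\qquad
\E\ln\frac{v_t^1}{W_t^*}\ge\ln\kappa(r),\qquad
\E\ln\liminf_{s\to\infty}\frac{v_s^1}{W_s^*}\ge\ln\kappa(r).
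\]
\end{theorem}

The two ends of \eqref{order} show that $W_t^*$ is the best order of wealth
that can be guaranteed. An agent reaches it by using $h^*$, and cannot exceed
it if one of the competitors uses $h^*$. Inequality \eqref{prices} says that
the prices themselves, and not only their ratios to the total wealth, are
close to those of the equilibrium path in a weighted sense.

\begin{corollary}
\label{cor}
(a) The sequence $W^*$ is uniquely determined by $W_0^*$. For two different
initial values, the ratio of the two sequences is bounded away from zero and
infinity with probability 1.

(b) Let $U_t$ be the value of a self-financing portfolio of exogenous assets
with adapted proportions $(\alpha_t,0)\in C_t$ and $U_0=1$. If agent 1 uses
$h^*$, then $\sup_t U_t/v_t^1<\infty$.
\end{corollary}

The strategy $\hat\bH$ has neither property \eqref{order} nor property (b) of
the corollary. The next example is a version of the phenomenon found by
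\citet[Section~6]{DrokinZhitlukhin20}.

\begin{example}
Take cash, one endogenous asset and two agents, with $W_0=1$ and
$r_0^1=r\in(0,1)$. Choose $c>0$ so that $c+re^{2c^2}\le1$, and put
\[
\epsilon_t=\frac c{t+1},\qquad
d_t=\prod_{s<t}\Bigl(1-\frac{\epsilon_s}2\Bigr),\qquad
Y_{t+1}=\frac{d_t}2 .
\]
Here $\hat\bH$ invests the proportion $\min(1,Y_{t+1}/W_t)$ in the endogenous
asset. Let agent 1 use $\hat\bH$, and let agent 2 invest the proportion
$\frac12+\epsilon_t/(2r_t^2)$, where $r_t^2=1-r_t^1$. By induction,
\[
W_t=d_t,\qquad p_t=(1+\epsilon_t)Y_{t+1},\qquad
\frac{r_{t+1}^1}{r_t^1}=\frac{2+\epsilon_t}{2+\epsilon_t-\epsilon_t^2}
\le1+\epsilon_t^2 .
\]
Hence $r_t^1\le re^{2c^2}\le1-\epsilon_t$, so the proportions of agent 2 are
admissible. We obtain $v_t^1\le d_t\to0$. On the other hand $W_t^*\equiv1$,
with $\beta_t^*=Y_{t+1}$. Thus $h^*$ would keep the wealth of agent 1 away
from zero against any competitor.
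\end{example}

\begin{remark}
The strategy $\hat\bH$ makes $\ln r_t^1$ a submartingale. In the model with a
bank account it is essentially the only strategy that does so
\citep[Theorem~1]{DrokinZhitlukhin20}. Theorem~\ref{th-growth} shows that the
conflict with absolute growth is caused by this submartingale property.
Survival and the inequality $\E\ln r_t^1\ge\ln r_0^1$ can both be kept.
\end{remark}

\begin{remark}
In the models of \citet{Amir13} and \citet{Belkov20}, all basic survival
strategies are asymptotically equal. This fails here. Take cash and one
endogenous asset with $Y_t\equiv1$. For each $\beta\in(0,1]$, the constants
$h^*=(1-\beta,\beta)$ and $W^*=1/\beta$ form an equilibrium path. So every
constant positive proportion is a survival strategy.
\end{remark}

\subsection{The best guaranteed fraction}
By a \emph{market} we now mean the filtered probability space together with
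$X,Y,C$ and the total initial wealth $W_0$. Let $W_0^*=W_0$, and let there be
two agents with initial shares $r\in(0,1)$ and $1-r$.

\begin{definition}
The \emph{guaranteed fractions} of the market are
\[
\Vl(r)=\sup_{\bH^1}\inf_{\bH^2}\,
\exp\E\ln\liminf_{t\to\infty}\frac{v_t^1}{W_t^*},\qquad
\Vu(r)=\sup_{\bH^1}\inf_{\bH^2}\,
\E\limsup_{t\to\infty}\frac{v_t^1}{W_t^*},
\]
where an expectation equals $-\infty$ if the negative part is not integrable.
\end{definition}

By Jensen's inequality $\Vl\le\Vu$. We prove lower bounds for $\Vl$ and upper
bounds for $\Vu$, so the results do not depend on which of the two criteria
is preferred.

\begin{theorem}
\label{th-value}
Let $r\in(0,1)$.

(a) In every market,
\[
\kappa(r)\le\Vl(r)\le\Vu(r)\le\ln\frac1{1-r}.
\]

(b) For every $\epsilon>0$ there is a market with
$\Vu(r)\le\kappa(r)+\epsilon$. It is driven by independent coin tosses and
consists of cash, one risky exogenous asset and one endogenous asset, without
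short sales.

(c) In the market with cash, one endogenous asset, no short sales,
$Y_t\equiv1$ and $W_0=1$, we have $\Vl(r)=\Vu(r)=-\ln(1-r)$.
\end{theorem}

For example, the bounds for $r=1/2$ are approximately $0.232$ and $0.693$.
The ratio $\kappa(r)/r=e^{\kappa(r)-1}$ decreases to $1/e$ as
$r\downarrow0$. Thus $e$ is the exact worst-case factor by which a competitor
can reduce the wealth of an agent who defends optimally.

The assumption of simultaneous moves is used in (b), where the competitor
anticipates the agent's current bid. \citet{Zhitlukhin21} also allows
strategies to react to current actions. Theorem~\ref{th-growth} remains true
for every realization of such strategies, since its proof needs only that the
actions are adapted and belong to $C_t$.

\subsection{Markets with non-replicable payoffs}
In both markets of Theorem~\ref{th-value}(b,c), the endogenous payoff is a
linear combination of the exogenous returns. Consider now the opposite
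situation, in which there is a constant $c>0$ such that, for all $t$ and all
$\F_t$-measurable $\theta\in\R^{N_1}$,
\begin{equation}
\P_t\Bigl(\bigl|\,|Y_{t+1}|-\s\theta{X_{t+1}}\bigr|\ge cW_{t+1}^*\Bigr)\ge c.
\label{nonrep}
\end{equation}

\begin{theorem}
\label{th-turnpike}
Suppose an equilibrium path satisfies \eqref{nonrep}. If agent 1 uses $h^*$,
then, for any number of agents, any initial wealth and any strategies of the
others,
\[
\lim_{t\to\infty}\frac{W_t}{W_t^*}=1,
\]
and $v_t^1/W_t^*$ has a positive limit. If in addition $W_0^*=W_0$, then
$\Vl(r)=\Vu(r)=r$ for all $r\in(0,1)$.
\end{theorem}

Condition \eqref{nonrep} holds in the following growing economy. Let cash be
the only exogenous asset, and let $|Y_t|=g_1\cdots g_t$. Suppose the $g_t$
are identically distributed, non-constant, independent of $\F_{t-1}$, and
take values in a compact subset of $(1,\infty)$. By \eqref{path},
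$W_{t+1}^*\le W_0^*+\sum_{s\le t+1}|Y_s|$, which is at most a constant times
$g_1\cdots g_t$. Since $g_1$ is non-constant,
$\inf_{z\in\R}\P(|g_1-z|\ge c')\ge c'$ for some $c'>0$, and \eqref{nonrep}
follows.

\section{Proofs of the main results}
\label{sec-proofs}

\subsection{Auxiliary results}
We use standard facts on non-negative supermartingales and L\'evy's form of
the Borel--Cantelli lemma \citep[Chapter~7]{Shiryaev19}. The latter states
that, up to a null set, events $\Gamma_{t+1}\in\F_{t+1}$ occur infinitely
often exactly when $\sum_t\P_t(\Gamma_{t+1})=\infty$.

Throughout this section we write
\[
x_t=\frac{v_t^1}{W_t^*},\qquad w_t=\frac{W_t}{W_t^*},\qquad
(\bar\alpha_t,\bar\beta_t)=\sum_{m=1}^M r_t^mh_t^m .
\]
If $v_t^1>0$, then $(\bar\alpha_t,\bar\beta_t)\in C_t$ by convexity, and
\eqref{L} can be written in two ways:
\begin{equation}
L_t=\phi(w_t)-\ln r_t^1=\phi(x_t)+(w_t-x_t).
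\label{L-forms}
\end{equation}
All four terms on the right are non-negative.

\begin{lemma}
\label{lem-main}
Let $\sigma$ be a stopping time. Suppose that on $\{\sigma<\infty\}$ we have
$v_\sigma^1>0$ and $h_t^1=h_t^*$ for all $t\ge\sigma$. Then on
$\{\sigma\le t\}$ we have $v_t^1>0$ and
\begin{equation}
L_{t+1}+J_{t+1}=L_t+w_t(\zeta_{t+1}-1),
\label{identity}
\end{equation}
where $\zeta_{t+1}$ and $J_{t+1}$ are $\F_{t+1}$-measurable and
\[
\zeta_{t+1}\ge0,\qquad\E_t\zeta_{t+1}\le1,\qquad
J_{t+1}\ge\sum_{n=1}^{N_2}\frac{Y_{t+1}^n}{W_{t+1}^*}\,
\phi\biggl(\frac{p_t^n}{p_t^{*n}}\biggr).
\]
On $\{\sigma<\infty\}$, the sequence $L_t$ has a finite limit and
$w_{t+1}-w_t\to0$.
\end{lemma}

\begin{proof}
Work on $\{\sigma\le t\}$ and assume, by induction, that $v_t^1>0$. Define
\[
R^0=\frac{\s{\alpha_t^*}{X_{t+1}}W_t^*}{W_{t+1}^*},\qquad
R^n=\frac{Y_{t+1}^n}{W_{t+1}^*},\quad n=1,\ldots,N_2 .
\]
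These numbers are non-negative, and their sum is 1 by \eqref{path}. If
$\beta_t^{*n}>0$, then $p_t^n\ge\beta_t^{*n}v_t^1>0$, and we put
\[
\pi^n=\frac{p_t^n}{p_t^{*n}}=\frac{w_t\bar\beta_t^n}{\beta_t^{*n}}.
\]
If $\beta_t^{*n}=0$, then $R^n=0$, and we put $\pi^n=1$. Also put $\pi^0=1$.
Every asset with a positive payoff has been bought, so \eqref{wealth} gives
\begin{equation}
x_{t+1}=x_t\sum_{n=0}^{N_2}\frac{R^n}{\pi^n}>0,\qquad
W_{t+1}=\s{\bar\alpha_t}{X_{t+1}}W_t+|Y_{t+1}| .
\label{dynamics}
\end{equation}

Let $\zeta_{t+1}$ be the fraction in \eqref{numeraire} evaluated at
$(\bar\alpha_t,\bar\beta_t)$. Then $\zeta_{t+1}\ge0$ and
$\E_t\zeta_{t+1}\le1$. With $D_{t+1}=\sum_{n=0}^{N_2}R^n\pi^n$, the second
relation in \eqref{dynamics} yields
\[
w_t\zeta_{t+1}
=\frac{\s{\bar\alpha_t}{X_{t+1}}W_t}{W_{t+1}^*}+\sum_{n=1}^{N_2}R^n\pi^n
=w_{t+1}+D_{t+1}-1 .
\]
Therefore \eqref{identity} holds with
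\[
J_{t+1}=\ln\frac{x_{t+1}}{x_t}+D_{t+1}-1 .
\]
By the concavity of the logarithm,
$\ln(x_{t+1}/x_t)\ge-\sum_nR^n\ln\pi^n$. Together with the convexity of
$\phi$, this gives
\begin{equation}
J_{t+1}\ge\sum_{n=0}^{N_2}R^n\phi(\pi^n)\ge\phi(D_{t+1})\ge0 .
\label{J}
\end{equation}

To prove the last claim, fix integers $s,k$ and let
$\Gamma=\{\sigma=s,\ L_s\le k\}\in\F_s$. By \eqref{identity}, the
non-negative sequence
\[
S_t=\Bigl(L_t+\sum_{s<j\le t}J_j\Bigr)\I(\Gamma),\qquad t\ge s,
\]
satisfies $\E_tS_{t+1}\le S_t$. As $S_s\le k$, it is integrable by induction,
and hence is a convergent supermartingale. So on $\Gamma$ the series
$\sum_jJ_j$ converges and $L_t$ has a finite limit. Then \eqref{J} implies
$D_t\to1$, whence $\ln(x_{t+1}/x_t)\to0$. It follows that
\[
w_{t+1}-w_t=L_{t+1}-L_t+\ln(x_{t+1}/x_t)\to0 .
\]
Countably many sets $\Gamma$ cover $\{\sigma<\infty\}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th-growth} and Corollary~\ref{cor}}

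\begin{proof}[Proof of Theorem~\ref{th-growth}]
(a) Apply Lemma~\ref{lem-main} with $\sigma=0$. Since $L_0$ is a constant,
both $L_t$ and $L_t+\sum_{j\le t}J_j$ are non-negative supermartingales. The
second fact gives \eqref{prices} by monotone convergence. The first gives
$\sup_tL_t<\infty$. Now \eqref{order} follows from the bounds
$x_t\ge e^{-1-L_t}$ and $\phi(w_t)\le L_t$.

(b) Here $L_0=-\ln r$. By \eqref{L-forms} we have $-\ln r_t^1\le L_t$, which
proves the first inequality. Let $\xi$ denote either $x_t$ or
$\liminf_s x_s$. By \eqref{L-forms}, and Fatou's lemma in the second case,
$\E\phi(\xi)\le-\ln r$. The variable $\ln\xi$ is integrable, because
$|\ln\xi|\le\phi(\xi)+1$. Put $\gamma=\exp\E\ln\xi$. The function
$z\mapsto\phi(e^z)$ is convex, so $\phi(\gamma)\le-\ln r$. This means that
$\gamma e^{1-\gamma}\ge r$, and hence $\gamma\ge\kappa(r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
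(a) Given two equilibrium paths $(h^*,W^*)$ and $(h^{**},W^{**})$, let two
agents with initial wealth $W_0^*/2$ each use $h^*$ and $h^{**}$. By
\eqref{order}, both $W_t/W_t^*$ and $W_t/W_t^{**}$ are bounded away from zero
and infinity. If $W_0^*=W_0^{**}$, adding the two supermartingale
inequalities gives
\[
\E\bigl(\phi(W_t/W_t^*)+\phi(W_t/W_t^{**})-\ln(r_t^1(1-r_t^1))\bigr)\le\ln4 .
\]
Since $r_t^1(1-r_t^1)\le1/4$, we conclude that $W_t^*=W_t=W_t^{**}$.

(b) By \eqref{numeraire}, $U_t/W_t^*$ is a non-negative supermartingale, so
its paths are bounded. It remains to use \eqref{order}.
\end{proof}

\subsection{Proof of Theorem~\ref{th-value}}

\textit{Proof of claim (a).} The lower bound is contained in
Theorem~\ref{th-growth}(b). For the upper bound, let agent 2 use $h^*$, and
let $L_t$ be the supermartingale \eqref{L} of that agent. The second form in
\eqref{L-forms}, with the agents interchanged, shows that $x_t\le L_t$.
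Hence $\E\limsup_tx_t\le\E\lim_tL_t\le L_0=-\ln(1-r)$.\qed

\medskip
For claim (b) we need a function of two variables. Informally, $K(x,u)$ is
the level to which a competitor with funds $u$ can push an agent with wealth
$x$, both measured in units of $W_t^*$. For $x\ge0$ and $u\in[0,1]$ put
\[
\rho(x,u)=
\begin{cases}
xe^{1-x-u},&x+u\le1,\\
1-ue^{1-x-u},&x+u\ge1,
\end{cases}
\qquad K(x,u)=\kappa(\rho(x,u)).
\]
Let $\varpi$ denote the modulus of continuity of $\kappa$ on $[0,1]$.

\begin{lemma}
\label{lem-K}
(i) $K(r,1-r)=\kappa(r)$, and $K(x,u)\ge\min(x,1)-\varpi(u)$.

(ii) For $u>0$ the function $K$ is continuously differentiable, and
\[
K_x=\lambda(1-\mu),\qquad K_u=-\lambda\mu,
\]
where $\mu=\min(x,1-u)$ and $0\le\lambda=\lambda(x,u)\le1/u$.

(iii) For $u>0$ the function $K$ is non-decreasing and concave in $x$.
\end{lemma}

\begin{proof}
The two expressions for $\rho$ agree when $x+u=1$. In both regions
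\[
\rho_x=(1-\mu)e^{1-x-u},\qquad\rho_u=-\mu e^{1-x-u},
\]
so $\rho$ is continuously differentiable. We have $\rho(r,1-r)=r$,
$K(x,0)=\min(x,1)$ and $|\rho_u|\le xe^{1-x}\le1$. This proves (i).

Next, $1-\rho\ge ue^{1-x-u}$. In the second region this is an equality, and
in the first it follows from $(x+u)e^{1-x-u}\le1$. Since $K\le\rho$, for
$u>0$ we have
\[
\kappa'(\rho)=\frac{e^{K-1}}{1-K}\le\frac1{1-\rho}.
\]
So (ii) holds with $\lambda=\kappa'(\rho)e^{1-x-u}$.

By (ii), $K_x$ is non-negative and continuous. It remains to show that it is
non-increasing in $x$ in each region. For $0<x<1-u$ we have
$\rho\le xe^{1-x}$, hence $K\le x$, and
\[
K_x=\frac{K}{1-K}\cdot\frac{1-x}x,\qquad
\frac{\partial}{\partial x}\ln K_x
=\frac1{x(1-x)}\biggl(\frac{(1-x)^2}{(1-K)^2}-1\biggr)\le0 .
\]
For $x>1-u$ we have
\[
K_x=\kappa'(\rho)(1-\rho)=\frac{e^{K-1}-K}{1-K}=1-\int_0^1e^{-s(1-K)}ds .
\]
This is a decreasing function of $K$, and therefore of $x$.
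\end{proof}

\noindent\textit{Proof of claim (b).} The market will have two features. An
agent who buys too little of the endogenous asset cannot keep up with
$W_t^*$. At the same time, a holder of that asset can hedge it with the risky
exogenous asset. So the competitor can overprice it slightly for a long time,
at a predictable cost.

Fix $\delta\in(0,1-r)$ and $q\in(0,r\delta/12)$.

\smallskip
\emph{Step 1: the market.} Let $\xi_t$, $t\ge1$, be independent and equal to
0 or 1 with probability $1/2$, and let them generate the filtration. Put
\begin{gather*}
G_t=\frac{1-q}{1-2q\xi_t},\qquad W_0=W_0^*=1,\qquad W_t^*=G_1\cdots G_t,\\
X_t^1=1,\qquad X_t^2=\Bigl(\frac32-\xi_t\Bigr)G_t,\qquad Y_t=2q\xi_tW_t^* .
\end{gather*}
Let $C_t$ be the simplex. Assumptions (A.1)--(A.3) hold, with
$\mathcal N_t=\{0\}$.

From now on, amounts of money at time $t$ are measured in units of $W_t^*$.
In these units the exogenous assets have the returns
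$(1-2q\xi_{t+1})/(1-q)$ and $3/2-\xi_{t+1}$. The endogenous asset pays
$2q\xi_{t+1}$, so at the price $q$ its return is $2\xi_{t+1}$. All three
returns have conditional mean 1. Hence $\alpha^*=(1-q,0)$, $\beta^*=q$ and
$W^*$ satisfy \eqref{numeraire}. They also satisfy \eqref{path}, so they form
an equilibrium path.

A portfolio of exogenous assets without short positions can pay $k_0$ when
$\xi_{t+1}=0$ and $k_1$ when $\xi_{t+1}=1$ if and only if
\begin{equation}
k_0/3\le k_1\le(1-2q)k_0 .
\label{cone}
\end{equation}
Its cost is $(k_0+k_1)/2$.

\smallskip
\emph{Step 2: the competitor's strategy.} Fix any strategy of agent 1. We
define the actions of agent 2 recursively. The action of agent 1 at time $t$
is determined by $\omega$ and earlier actions, so it may be used in defining
the action of agent 2 at time $t$. The resulting adapted sequence is a basic
strategy of agent 2, and playing it reproduces the same realization.

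Write the amount which agent 1 invests in the endogenous asset as $qb_t$.
Agent 2 keeps an account $u_t$, starting from $u_0=1-r$, and holds in cash
any wealth in excess of it. Put
\[
\tau=\inf\{t:u_t\le\delta\},\qquad\sigma=\inf\{t:u_t\le6q\}.
\]
For $t<\sigma$ we define numbers $a_t$ and $y_t$ below, and set
\begin{equation}
u_{t+1}=u_t-(1-y_t)a_t .
\label{account}
\end{equation}
In particular, $u_{t+1}$ is $\F_t$-measurable. There are two cases.

If $b_t\le3$, put
\[
\pi_t=\max\Bigl\{1+q\I\bigl(t<\tau,\ b_t\ge(1-q)x_t\bigr),\
\frac{b_t}{1-u_t}\Bigr\},\qquad
y_t=\frac{b_t}{\pi_t},\qquad a_t=q(\pi_t-1).
\]
Agent 2 invests $q(\pi_t-b_t)$ in the endogenous asset. Then its price is
$q\pi_t$, and agent 1 obtains $y_t$ units of it. Agent 2 also buys the
exogenous portfolio with
\begin{equation}
k_0=u_{t+1},\qquad k_1=u_{t+1}-2q(1-y_t).
\label{hedge}
\end{equation}

If $b_t>3$, agent 2 holds only cash, and for bookkeeping we put $y_t=1-u_t$
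and $a_t=2q$.

From time $\sigma$ on, agent 2 uses $h^*$ with all available wealth.

\smallskip
We check by induction that this strategy is well defined. The account does
not increase, so $1-u_t\ge r$. Hence for $t<\sigma$
\begin{equation}
0\le a_t\le\frac{3q}r\le\frac\delta4,\qquad 0\le y_t\le1-u_t .
\label{bounds}
\end{equation}
Suppose that $a_t>0$ and $y_t\ne1-u_t$. Then we are in the first case, with
$t<\tau$, $\pi_t=1+q$ and $b_t\ge(1-q)x_t$, so that $y_t\ge(1-2q)x_t$.
Consequently,
\begin{equation}
\begin{aligned}
&y_t\ge\min(x_t,1-u_t)-2q&&\text{if }a_t>0,\\
&y_t=1-u_t&&\text{if }a_t>0\text{ and }t\ge\tau .
\end{aligned}
\label{share}
\end{equation}
It follows that $u_{t+1}\ge u_t-\delta/4$ for $t<\tau$, and
$u_{t+1}=u_t(1-a_t)$ for $\tau\le t<\sigma$. In both cases
$u_{t+1}\ge u_t/2>3q$. In particular, on $\{\tau<\infty\}$ we have
$u_\tau\ge\delta/2>6q$, so $\tau<\sigma$.

Portfolio \eqref{hedge} satisfies \eqref{cone}, because
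$3q\le u_{t+1}\le1-y_t$. Together with the $1-y_t$ units of the endogenous
asset, it pays $u_{t+1}$ in both states. The cost of the whole position is
\[
u_{t+1}-q(1-y_t)+q\pi_t(1-y_t)=u_t .
\]
In the case $b_t>3$, the cash position $u_t$ pays at least
$(1-2q)u_t=u_{t+1}$. Thus the wealth of agent 2 is at least $u_t>0$ for all
$t\le\sigma$, and all the prescribed purchases are affordable.

Finally, the conditional expected loss of agent 1 at time $t<\sigma$ is
$qb_t-qy_t=y_ta_t$ in the first case, and $q(b_t-1)\ge2q$ in the second. So
\begin{equation}
\E_tx_{t+1}\le x_t-y_ta_t\qquad\text{on }\{t<\sigma\}.
\label{drift}
\end{equation}
In particular, $x_{t\wedge\sigma}$ is a non-negative supermartingale. We
denote its limit by $x_\sigma$.

\smallskip
\emph{Step 3: long-run bounds.} We show that
\begin{equation}
\limsup_{t\to\infty}x_t\le1,\qquad\text{and}\qquad
x_t\to0\ \text{on }\{\tau=\infty\}.
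\label{longrun}
\end{equation}
Let $f_t$ be the wealth of agent 1 or of the whole market, and let $s_t\le1$
be the number of units of the endogenous asset that it holds. Let $f_t^{(0)}$
and $f_t^{(1)}$ be the $\F_t$-measurable values taken by $f_{t+1}$ when
$\xi_{t+1}=0$ and $\xi_{t+1}=1$. By \eqref{cone},
$f_t^{(1)}\le(1-2q)f_t^{(0)}+2qs_t$, and therefore
\[
2q(f_t-s_t)\le|f_t^{(0)}-f_t|+|f_t^{(1)}-f_t| .
\]
Whenever the right-hand side exceeds $2\eta$, we have
$\P_t(|f_{t+1}-f_t|>\eta)\ge1/2$. By L\'evy's lemma, applied for each
rational $\eta>0$,
\begin{equation}
\limsup_{t\to\infty}(f_t-s_t)\le0\qquad\text{on }\{f_{t+1}-f_t\to0\}.
\label{tracking}
\end{equation}
On $\{\sigma=\infty\}$ the sequence $x_t$ converges, and we take $f=x$. On
$\{\sigma<\infty\}$ we take $f=w$ and apply Lemma~\ref{lem-main} to agent 2.
As $x_t\le w_t$, this proves the first part of \eqref{longrun}.

Consider the event $\{\tau=\infty\}$, on which also $\sigma=\infty$. Each
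time that $b_t\ge(1-q)x_t$, we have $a_t\ge q^2$, and the account falls by at
least $u_ta_t\ge\delta q^2$. This can happen only finitely many times. The
price is never below $q$, so $s_t\le b_t<(1-q)x_t$ for all large $t$, where
$s_t$ is the holding of agent 1. Now \eqref{tracking} gives $qx_t\to0$.

\smallskip
\emph{Step 4: the event $\{\sigma<\infty\}$ is unlikely.} By \eqref{drift},
$\E\sum_{t<\sigma}y_ta_t\le x_0=r$. For $\tau\le t<\sigma$, relations
\eqref{bounds} and \eqref{share} give $y_ta_t\ge ra_t$ and
$\ln(u_t/u_{t+1})=-\ln(1-a_t)\le2a_t$. Hence on $\{\sigma<\infty\}$
\[
\sum_{t<\sigma}y_ta_t\ge\frac r2\ln\frac{u_\tau}{u_\sigma}
\ge\frac r2\ln\frac\delta{12q}.
\]
Markov's inequality yields
\begin{equation}
\P(\sigma<\infty)\le\frac2{\ln(\delta/(12q))}.
\label{sigma}
\end{equation}

\smallskip
\emph{Step 5: the wealth at time $\tau$.} Let $t<\tau$. Since $u_{t+1}$ is
$\F_t$-measurable, Lemma~\ref{lem-K}(iii), Jensen's inequality,
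\eqref{account} and \eqref{drift} imply
\[
\E_tK(x_{t+1},u_{t+1})\le K\bigl(x_t-y_ta_t,\ u_t-(1-y_t)a_t\bigr).
\]
Suppose $a_t>0$, and consider the segment $(x_t-y_tz,\ u_t-(1-y_t)z)$,
$z\in[0,a_t]$. Its first coordinate is non-negative by \eqref{drift}, and its
second coordinate is at least $\delta/2$. By Lemma~\ref{lem-K}(ii), the
derivative of $K$ along it equals $\lambda(\mu-y_t)$, where
$0\le\lambda\le2/\delta$. By \eqref{bounds} and \eqref{share},
\[
\mu\le\min(x_t,1-u_t)+a_t\le y_t+\frac{5q}r .
\]
Therefore, whether or not $a_t>0$,
\[
\E_tK(x_{t+1},u_{t+1})\le K(x_t,u_t)+\frac{10q}{r\delta}\,a_t .
\]
Also $\sum_{t<\tau}a_t\le1/\delta$, because $u_t-u_{t+1}\ge\delta a_t$ for
$t<\tau$. Summing over $t$, and using Fatou's lemma and
Lemma~\ref{lem-K}(i), we obtain
\begin{equation}
\E\bigl(\min(x_\tau,1)\I(\tau<\infty)\bigr)
\le\kappa(r)+\frac{10q}{r\delta^2}+\varpi(\delta).
\label{tau}
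\end{equation}

\smallskip
\emph{Step 6: conclusion.} By \eqref{longrun},
\[
\limsup_{t\to\infty}x_t\le\I(\sigma<\infty)+\min(x_\sigma,1)\I(\tau<\infty).
\]
The sequence $\min(x_{t\wedge\sigma},1)$ is a bounded supermartingale, and
$\tau\le\sigma$. By optional stopping, the expectation of the last term does
not exceed the left-hand side of \eqref{tau}. Together with \eqref{sigma},
this gives
\[
\E\limsup_{t\to\infty}x_t\le\kappa(r)+\varpi(\delta)+\frac{10q}{r\delta^2}
+\frac2{\ln(\delta/(12q))}.
\]
Neither the market nor this bound depends on the strategy of agent 1. It
remains to choose first $\delta$ and then $q$ small enough.\qed

\medskip\noindent
\textit{Proof of claim (c).} Here $\beta^*\equiv1$ and $W^*\equiv1$. Let
$z_t$ be the wealth of agent 2, and fix $\gamma\in(0,1)$. Until the first
time that $z_t\ge1$, let agent 1 invest the amount $b_t=(1-\gamma)(1-z_t)$ in
the endogenous asset and keep the rest in cash. From that time on, agent 1
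holds only cash. The amount $b_t$ is affordable: we have $W_0=1$, and
$W_{t+1}\ge1$ whenever the asset is bought, so $x_t\ge1-z_t$.

While $z_t<1$, the price satisfies $0<p_t\le b_t+z_t=1-\gamma(1-z_t)$. Thus
the net return $g_t=1/p_t-1$ is at least $\gamma(1-z_t)$, and
\[
x_{t+1}-x_t=b_tg_t,\qquad 0\le z_{t+1}-z_t\le z_tg_t .
\]
If $\sup_tz_t<1$, the increments of $x_t$ are bounded away from zero, and
$x_t\to\infty$. Otherwise we use that the function $(1-z)/z$ is decreasing:
\[
x_{t+1}-x_t\ge(1-\gamma)\frac{1-z_t}{z_t}(z_{t+1}-z_t)
\ge(1-\gamma)\int_{z_t}^{\min(z_{t+1},1)}\frac{1-z}z\,dz .
\]
Summing over $t$, we find that against any strategy of agent 2
\[
\lim_{t\to\infty}x_t\ge r+(1-\gamma)\int_{1-r}^1\frac{1-z}z\,dz
=\gamma r+(1-\gamma)\ln\frac1{1-r}.
\]
Letting $\gamma\to0$ and using claim (a) completes the proof.\qed

\subsection{Proof of Theorem~\ref{th-turnpike}}
From \eqref{path} and \eqref{dynamics},
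\[
(w_{t+1}-w_t)W_{t+1}^*
=\s{\bar\alpha_t-\alpha_t^*}{X_{t+1}}W_t+(1-w_t)|Y_{t+1}| .
\]
On $\{w_t\ne1\}$ put $\theta_t=(\bar\alpha_t-\alpha_t^*)W_t/(w_t-1)$, which
is $\F_t$-measurable. Then
\[
w_{t+1}-w_t=(1-w_t)\,\frac{|Y_{t+1}|-\s{\theta_t}{X_{t+1}}}{W_{t+1}^*}.
\]
By \eqref{nonrep}, for every $\eta>0$,
\[
\P_t(|w_{t+1}-w_t|\ge c\eta)\ge c\I(|w_t-1|\ge\eta).
\]
Lemma~\ref{lem-main} shows that the events on the left occur only finitely
often. By L\'evy's lemma the same is true of the events $\{|w_t-1|\ge\eta\}$.
Hence $w_t\to1$, and
\[
\ln x_t=w_t-1-L_t\to-L_\infty,
\]
where $L_\infty=\lim_tL_t<\infty$. This proves the first assertion.

Now let $W_0^*=W_0$ and $M=2$. If agent 1 uses $h^*$, then
$\E\ln\lim_tx_t=-\E L_\infty\ge\ln r$, so $\Vl(r)\ge r$. If instead agent 2
uses $h^*$, the same argument shows that $w_t\to1$ and that $w_t-x_t$ has a
limit $z_\infty$ with $\E z_\infty\ge\exp\E\ln z_\infty\ge1-r$. Whatever
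agent 1 does, we then have $\E\lim_tx_t=1-\E z_\infty\le r$. Thus
$\Vu(r)\le r$.\qed

\small
\setlength{\bibsep}{0.2em plus 0.3em}
\end{document}
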